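# Instance-Optimal Regret in Extensive-Form Games and the Limits of Dilated Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for extensive-form games depend on a regularizer, whose quality is measured by the ratio of its diameter to its strong convexity modulus. The weight-one dilated entropy (DilEnt) has the best possible ratio in the worst case over all games that share a player's decision tree. A solver, however, is run on one game. We determine the optimal ratio of *each* game up to polylogarithmic factors, and we attain the corresponding regret with one parameter-free algorithm that takes linear time per round.

On every reward sequence, the regret of this algorithm is at most $\mathcal O(\log^3 N)$ times the Rademacher complexity of that sequence, where $N$ is the number of terminal sequences. Up to this factor, it matches the mirror descent bound of every regularizer, norm and step size chosen in hindsight. It is also minimax optimal, up to the same factor, on all symmetric reward sets at once.

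No fixed dilated regularizer can do this. We exhibit a game on which all of them, however they are tuned, lose a polynomial factor. In contrast, we prove that counterfactual regret minimization (CFR) is within a factor $\mathcal O(D\sqrt{|\mathcal A|}\log N)$ of the guarantee of the optimal regularizer on every game, where $D$ is the depth and $|\mathcal A|$ is the largest number of actions. In particular, CFR can be polynomially better than every fixed dilated regularizer.

## 1 Introduction

Large extensive-form games (EFGs) are usually solved by running a regret minimizer for each player. Two families dominate. One is counterfactual regret minimization (CFR) [Zinkevich et al., 2007]. The other consists of proximal methods, such as online mirror descent (OMD) and follow-the-regularized-leader (FTRL), which need a regularizer on the strategy polytope. A regularizer with diameter $|\mathcal D|$ and strong convexity modulus $\mu$ gives regret $\sqrt{2T|\mathcal D|/\mu}$. One therefore wants a small ratio $|\mathcal D|/\mu$ together with a proximal step that takes linear time. The second requirement is why practical methods use the *dilated* regularizers of Hoda et al. [2010].

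Fan, Kroer and Farina [2024] asked which regularizer is optimal. Using a pair of treeplex norms, they showed that DilEnt has ratio at most $\ln|\mathcal V|$, where $\mathcal V$ is the set of reduced pure strategies, and that this is optimal up to logarithmic factors. Soleymani et al. [2026] removed the logarithmic factors on every tree.

Both results fix the player's tree and take the worst case over everything else: the chance probabilities, the information of the other players, and the payoffs. In a given game all of these are fixed too. Most situations may be rare, or have low stakes, or reward all actions almost equally. The reward vectors that can occur then form a small set $\mathcal W$, and the best ratio $\Gamma^\star(\mathcal W)$ for this set can be far below $\ln|\mathcal V|$. General results show that a near-optimal regularizer for $\mathcal W$ exists [Srebro et al., 2011], but the known construction takes time exponential in the dimension [Gatmiry et al., 2024]. This leaves the following question:

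> *Can a linear-time method match the optimal regularizer of the game that is actually being played?*

We show that it can, without being told the game. Table 1 compares methods by their *overhead*: the worst-case regret on the game divided by $\sqrt{T\,\Gamma^\star(\mathcal W)}$.

| Method | Tuned to the game | Overhead | Result |
|---|---|---|---|
| OMD with DilEnt | step size | $\Omega(\sqrt N)$ on some game | Proposition 6.2 |
| FTRL with any dilated regularizer | whole regularizer | $\Omega(N^{1/20})$ on some game | Theorem 6.1 |
| CFR | nothing | $\mathcal O(D\sqrt{\lvert\mathcal A\rvert}\log N)$ on every game | Theorem 5.4 |
| **AdaDilEnt (this paper)** | nothing | $\mathcal O(\log^3N)$ on every game | Theorem 5.3 |

*Table 1: Overhead relative to the optimal regularizer of the game. Here $N$ is the number of terminal sequences, $D$ is the depth, and $|\mathcal A|$ is the largest number of actions.*

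Our contributions are as follows.

- **An algorithm that is near-optimal on every sequence.** AdaDilEnt is a dilated entropy method with adaptive weights and an adaptive linear penalty. It has no parameters and takes linear time per round. Its regret is at most $\mathcal O(\log^3N)$ times the Rademacher complexity of the observed rewards, on trees of any depth and branching (Theorem 5.1). One logarithmic factor is unavoidable (Proposition 6.3).

- **The optimal ratio of each game.** Up to polylogarithmic factors, $\sqrt{\Gamma^\star(\mathcal W)}$ is the largest treeplex norm of the root-mean-square centered reward over distributions on $\mathcal W$ (Theorem 5.3).

- **A separation between CFR and dilation.** CFR is near-optimal on every shallow game with few actions (Theorem 5.4). On one such game, FTRL with any dilated regularizer has polynomially larger regret (Theorem 6.1). So the optimal regularizer of a game need not be dilated, even approximately.

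## 2 Related Works

**Regularizers for Extensive-Form Games.** Kroer et al. [2020] and Farina et al. [2021] bounded the ratio of dilated entropies in terms of the tree. Kernelized multiplicative weights [Farina et al., 2022] reached regret $\mathcal O(\sqrt{T\log|\mathcal V|})$, and Bai et al. [2022] identified it with OMD under DilEnt. Fan et al. [2024] and Soleymani et al. [2026] proved its optimality for each tree, and Fan et al. [2025] studied the same question for other combinatorial sets. All of these let the rewards range over the whole feasible set. We use the treeplex norm of Fan et al. [2024]. Our adaptive weights were suggested by the kernel-weighted entropy in their proof of strong convexity.

Liu et al. [2022] interpreted CFR as a proximal method with changing dilated regularizers. Chakrabarti et al. [2024] attributed its practical strength to step-size invariance at each information set. Theorems 5.4 and 6.1 give a rigorous counterpart to that explanation.

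**Adaptive and Instance-Optimal Online Learning.** Foster et al. [2017] proposed the empirical Rademacher complexity as the benchmark for optimality on individual sequences and related it to martingale decoupling. Their algorithm needs an explicit Burkholder function for the norm. It also pays the associated decoupling (UMD) constant, which for alternately nested $\ell_p$ and $\ell_q$ norms is exponential in the nesting depth [Qiu, 2012].

Diagonal AdaGrad [Duchi et al., 2011; McMahan and Streeter, 2010] meets the benchmark on a box. Our second-order penalty comes from Prod and its successors on the simplex [Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014; Chen et al., 2021]. A treeplex alternates between boxes and simplices many times. The difficulty is to avoid losing a constant factor at each alternation, and then to remove the dependence on depth. For the latter we use the heavy-edge decomposition of Sleator and Tarjan [1983].

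## 3 Preliminaries

**General Notation.** Absolute values, squares and square roots of vectors are taken entrywise. Sums of sets are Minkowski sums. We write $\log$ for the base-two logarithm, $e_\sigma$ for a coordinate vector, and $\epsilon_1,\epsilon_2,\dots$ for independent uniform signs.

**Treeplexes.** We follow Fan et al. [2024]. A player's tree alternates between observation points and decision points, starting from the observation point $\varnothing$. A decision point $j$ has children $ja$ for $a\in\mathcal A_j$. An observation point $\sigma$ has a set $\mathcal C_\sigma$ of child decision points, and is *terminal* if this set is empty. Let $\mathcal E$ be the set of terminals, and assume $N:=|\mathcal E|\ge2$. Let $|\mathcal A|:=\max_j|\mathcal A_j|$, and let $D$ be the largest number of decision points on a path.

The strategy polytope is $\mathcal Q:=\mathcal Q_\varnothing\subseteq\mathbb R^{\mathcal E}$, where

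$$
\mathcal Q_\sigma=\{e_\sigma\}\ \ (\sigma\in\mathcal E),\qquad
\mathcal Q_j=\operatorname{conv}\bigcup_{a\in\mathcal A_j}\mathcal Q_{ja},\qquad
\mathcal Q_\sigma=\sum_{j\in\mathcal C_\sigma}\mathcal Q_j\ \ (\sigma\notin\mathcal E).
$$

For $x\in\mathcal Q$, let $x[h]$ be the product of the player's own action probabilities on the path to the point $h$. The *treeplex $\ell_\infty$ norm* is $\|u\|_{\mathcal H,\infty}:=\max_{x\in\mathcal Q}\langle|u|,x\rangle$. The *leaf count* $\|\mathcal Q_h\|_\perp$ is the largest number of terminals below $h$ that one pure strategy reaches. It is a maximum over children at decision points and a sum over children at observation points.

**Games and Regret.** In round $t$ the player receives a prediction $m_t$, plays $x_t\in\mathcal Q$, and observes a reward vector $w_t$. Predictions are zero unless stated otherwise. The regret is

$$
\mathrm{Regret}(T):=\max_{x\in\mathcal Q}\sum_{t=1}^T\langle w_t,x-x_t\rangle .
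$$

A game determines the compact set $\mathcal W$ of reward vectors that the other players' strategies can produce. Our upper bounds hold for every compact $\mathcal W$.

Call $\mathcal W$ *symmetric* if each $w\in\mathcal W$ has a partner $w'\in\mathcal W$ such that $\langle w+w',\cdot\rangle$ is constant on $\mathcal Q$. For example, fix the chance probabilities and the information structure, and let the payoffs vary in $[0,1]$. The resulting set is symmetric.

**Regularizers.** A bounded function $\varphi:\mathcal Q\to\mathbb R$ is $\mu$-strongly convex for a seminorm $\|\cdot\|$ if

$$
\varphi(x+d)+\varphi(x-d)-2\varphi(x)\ge\mu\|d\|^2\qquad\text{whenever }x\pm d\in\mathcal Q .
$$

For bounded functions this midpoint form is equivalent to the usual definition. The diameter is $|\mathcal D|:=\sup\varphi-\inf\varphi$. This also covers the Bregman diameter, which is the diameter of $\varphi$ minus an affine function.

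Put $\|d\|_{\mathcal W}:=\max_{w\in\mathcal W}|\langle w,d\rangle|$. Every norm whose dual is at most one on $\mathcal W$ dominates this seminorm. We therefore define the *optimal ratio* of the game as

$$
\Gamma^\star(\mathcal W):=\inf\big\{|\mathcal D|/\mu:\ \varphi\text{ is }\mu\text{-strongly convex for }\|\cdot\|_{\mathcal W}\big\}.
$$

A regularizer is *dilated* if it has the form $\sum_jx[j]\,\varphi_j\big((x[ja]/x[j])_{a}\big)$, with each $\varphi_j$ continuous and strictly convex on the simplex. Terms with $x[j]=0$ are zero.

**Rademacher Complexity.** The *width* of a vector is the seminorm $\omega(u):=\max_{x,x'\in\mathcal Q}\langle u,x-x'\rangle$. Define

$$
\mathrm{Rad}(u_1,\dots,u_T):=\mathbb E\max_{x\in\mathcal Q}\Big\langle\sum_t\epsilon_tu_t,\,x\Big\rangle=\tfrac12\,\mathbb E\,\omega\Big(\sum_t\epsilon_tu_t\Big).
$$

Let $\rho(\mathcal W)$ be the supremum of $\mathrm{Rad}(w_1,\dots,w_T)/\sqrt T$ over finite sequences in $\mathcal W$. The following standard fact [Kakade et al., 2008] says that this benchmark lies below the guarantee of every regularizer.

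**Lemma 3.1.** *Let $\varphi$ be $\mu$-strongly convex for $\|\cdot\|$, and suppose $|\langle u_t,d\rangle|\le b_t\|d\|$ for all $d$. Then $\mathrm{Rad}(u_1,\dots,u_T)\le\sqrt{2(|\mathcal D|/\mu)\sum_tb_t^2}$. In particular, $\rho(\mathcal W)\le\sqrt{2\Gamma^\star(\mathcal W)}$.*

## 4 Balanced Decompositions and Centered Treeplex Norms

Regret does not change when we add a reward vector that pays all strategies equally, but the treeplex norm does. To remove such components we subtract the value of a reference strategy, as baselines do in Monte Carlo CFR [Schmid et al., 2019]. Doing so at every decision point could cost a factor $D$, so we first describe $\mathcal Q$ with few levels. The proofs for this section are in Appendix A.

A *nested description* of a polytope is a finite acyclic system of *blocks*. Each block $K$ has its own nonempty set $A_K$ of *actions*. Each action $\sigma$ has a vector $v_\sigma$ and a list $\mathrm{ch}(\sigma)$ of child blocks. The block describes the polytope

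$$
P_K:=\operatorname{conv}\bigcup_{\sigma\in A_K}\Big(v_\sigma+\sum_{K'\in\mathrm{ch}(\sigma)}P_{K'}\Big).
$$

The *height* $h_K$ is the number of blocks in the longest chain that starts at $K$. One block is the root, and we omit its subscript. We write $L$ for the height of the root and $B:=\max_K|A_K|$. From now on, $\sum_{K'}$ ranges over the children of the action under consideration.

For a treeplex, mark at each nonterminal observation point one child of largest leaf count as *heavy*. Call the other children *light*, and cut the edges that lead to them. The components that remain are the blocks, and the actions of a block are its terminals. For a terminal $\sigma$, set $v_\sigma=e_\sigma$, and let $\mathrm{ch}(\sigma)$ list the blocks that were cut off along the path from the top of its block to $\sigma$.

**Lemma 4.1.** *This is a nested description of $\mathcal Q$ with $B\le N$ and $L\le1+\min\{D,\log\|\mathcal Q\|_\perp\}$.*

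Now take any nested description. Choose an arbitrary default action in each block, and let $z_K\in P_K$ be the point obtained by always taking defaults. The *centered* version $\tilde u$ of a vector $u$ has one entry for each action:

$$
\tilde u[\sigma]:=\Big\langle u,\ v_\sigma+\sum_{K'}z_{K'}-z_K\Big\rangle\qquad(\sigma\in A_K).
$$

For a vector $a$ indexed by actions, define

$$
M_K(a):=\max_{\sigma\in A_K}\Big(a[\sigma]+\sum_{K'}M_{K'}(a)\Big).
$$

The function $M_K$ is convex, monotone and positively homogeneous. By induction on the height,

$$
M_K(\tilde u)=\max_{x\in P_K}\langle u,x-z_K\rangle. \tag{1}
$$

For a treeplex, $M(|a|)=\|a\|_{\mathcal H,\infty}$. For a general nested description, width, regret and Rademacher complexity refer to the root polytope $P$.

**Lemma 4.2.** *For every $u$, we have $\frac12\omega(u)\le M(|\tilde u|)\le L\,\omega(u)$.*

The middle quantity ignores the signs of the entries of $\tilde u$. This lets us compute Rademacher complexities one coordinate at a time, however the coordinates are correlated.

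**Theorem 4.3.** *Let $S:=M\big((\sum_t\tilde u_t^2)^{1/2}\big)$, and let $N$ be the total number of actions. Then*

$$
\frac{S}{2\sqrt2\,L}\ \le\ \mathrm{Rad}(u_1,\dots,u_T)\ \le\ \sqrt{2\ln(2N)}\;S .
$$

*For a treeplex, the upper bound also holds with $u_t$ in place of $\tilde u_t$.*

## 5 Adaptive Dilated Entropy and Instance-Optimal Regret Bounds

For scores $q\in\mathbb R^{A}$ and a temperature $\alpha>0$, define

$$
\operatorname{smax}_\alpha(q):=\alpha\ln\Big(\frac1{|A|}\sum_{\sigma\in A}e^{q[\sigma]/\alpha}\Big).
$$

The associated *Gibbs distribution* is proportional to $e^{q/\alpha}$. For $\alpha=0$ we use the maximum and the uniform distribution on the maximizers.

After $t$ rounds the algorithm holds the quantities

$$
s_t:=\Big(\sum_{\tau\le t}(\tilde w_\tau-\tilde m_\tau)^2\Big)^{1/2},\qquad S_{t,K}:=M_K(s_t),
$$

$$
G_t[\sigma]:=\sum_{\tau\le t}\tilde w_\tau[\sigma]-s_t[\sigma]-3S_{t,K}\qquad(\sigma\in A_K).
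$$

All of them are zero at $t=0$. For any vector $G$ indexed by actions, the *soft values* are

$$
V_{t,K}(G):=\operatorname{smax}_{2S_{t,K}}\Big(\Big(G[\sigma]+\sum_{K'}V_{t,K'}(G)\Big)_{\sigma\in A_K}\Big). \tag{2}
$$

> **Algorithm 1 (AdaDilEnt).** In round $t$:
> 1. Evaluate $V_{t-1,K}(G_{t-1}+\tilde m_t)$ from the bottom up. Let $\pi_K$ be the Gibbs distribution that arises at block $K$.
> 2. Define $x_K:=\sum_{\sigma\in A_K}\pi_K[\sigma]\big(v_\sigma+\sum_{K'}x_{K'}\big)$, and play the point $x_t$ defined at the root.
> 3. Observe $w_t$, and update $s_t$, $S_{t,K}$ and $G_t$.

On a treeplex this is FTRL with a linear penalty and a dilated entropy that has weight $2S_{t-1,K}$ at the decision points of block $K$. The following is our main result.

**Theorem 5.1.** *Let $C:=6L^2(2+\ln B)$. For every nested description, every $T$, and all rewards and predictions, AdaDilEnt satisfies*

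$$
\mathrm{Regret}(T)\ \le\ 2L(2+\ln B)\,S_T\ \le\ C\cdot\mathrm{Rad}(w_1-m_1,\dots,w_T-m_T).
$$

*On a treeplex, $C=\mathcal O(\log^3N)$, and each round takes a number of elementary real operations that is linear in the size of the tree.*

No bound on the rewards is assumed. The proof shows that the soft value of each block grows by at most a concave function of the reward that the block earns. The temperatures are chosen so that this inequality passes from the children to the parent with no loss. The penalty $s_t$ moves the second-order cost from the learner's changing strategy to the fixed comparator. The penalty $3S_{t,K}$ pays for rewards whose size was not anticipated. The proofs for this section are in Appendix B.

### 5.1 Results on Regularizers and Minimax Regret

**Corollary 5.2.** *AdaDilEnt has the following two properties.*

1. *For every norm, every regularizer that is $\mu$-strongly convex for it, and every $\eta>0$, all chosen after seeing the rewards,*
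$$
\mathrm{Regret}(T)\le C\Big(\frac{|\mathcal D|}{\eta}+\frac{\eta}{2\mu}\sum_{t=1}^T\|w_t-m_t\|_*^2\Big).
$$
2. *For every symmetric $\mathcal W$ and every $T$, its worst-case regret on $\mathcal W$ is at most $C$ times that of the best algorithm that knows $\mathcal W$ and $T$.*

The expression in parentheses is the standard bound for predictive OMD [Rakhlin and Sridharan, 2013]. The regularizer need not be dilated or efficiently computable.

We can now identify the optimal ratio. Define

$$
\nu(\mathcal W):=\sup_\lambda\Big\|\sqrt{\mathbb E_{w\sim\lambda}\,\tilde w^2}\Big\|_{\mathcal H,\infty},
$$

where $\lambda$ ranges over finitely supported distributions on $\mathcal W$.

**Theorem 5.3.** *For every treeplex and every compact $\mathcal W$,*

$$
\frac{\nu(\mathcal W)}{2\sqrt2\,L}\ \le\ \rho(\mathcal W)\ \le\ \sqrt{2\Gamma^\star(\mathcal W)}\ \le\ 2L(2+\ln B)\,\nu(\mathcal W).
$$

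*On rewards in $\mathcal W$, AdaDilEnt has regret at most $C\sqrt{2T\,\Gamma^\star(\mathcal W)}$.*

It follows that if all players of a general-sum game run AdaDilEnt, their average joint play is an $\varepsilon$-coarse correlated equilibrium with $\varepsilon\le\max_iC_i\sqrt{2\Gamma^\star(\mathcal W_i)/T}$.

### 5.2 Results on Counterfactual Regret Minimization

The usual bounds for CFR depend polynomially on the size of the tree and are weaker than the bound for DilEnt. The comparison changes when it is made one game at a time.

**Theorem 5.4.** *For every treeplex and every compact $\mathcal W$, CFR with regret matching or regret matching$^+$ satisfies, on rewards in $\mathcal W$,*

$$
\mathrm{Regret}(T)\ \le\ 4D\sqrt{|\mathcal A|}\,(4+\log N)\,\rho(\mathcal W)\sqrt T .
$$

By Lemma 3.1, we may replace $\rho(\mathcal W)$ by $\sqrt{2\Gamma^\star(\mathcal W)}$. So in games with logarithmic depth and a bounded number of actions, no regularizer has a guarantee that beats the regret of CFR by more than $\mathcal O(\log^2N)$.

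### 5.3 Results on Directed Acyclic Graphs

Theorem 5.1 applies to every polytope with a nested description of small height. Path polytopes, which model resource allocation games among others, are one example.

**Corollary 5.5.** *For the polytope of source-to-sink paths in a simple directed acyclic graph with $n$ vertices, Theorem 5.1 and Corollary 5.2 hold with $C=\mathcal O(\log^3n)$ and $\mathcal O(n^3\log n)$ operations per round.*

## 6 Lower Bounds for Dilated Regularizers and the Price of Adaptivity

One might hope to match AdaDilEnt by fitting a dilated regularizer to the game in advance. The following game rules this out.

**The password game of length $H$.** In each of $H$ steps, the player sees a hint $i_h\in\{0,1\}$ and makes a guess $a_h\in\{0,1\}$. The player then takes a final action in $\{0,1\}$. Before play, the opponent secretly selects one of two modes.

- *Password mode.* The opponent secretly picks a password $k\in\{0,1\}^H$ and a bit $c$. Each hint $i_h$ independently equals $k_h$ with probability $0.7$. The player wins if $a=k$ and the final action is $c$.
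- *Open mode.* The hints are fair coins. After seeing the hints and guesses, the opponent secretly picks a winning final action, or picks none.

A win pays $1$, and all other outcomes pay $0$. The player's tree has $N=2\cdot4^H$ terminals, depth $H+1$, and two actions at each decision point.

**Theorem 6.1.** *The password game has $\rho(\mathcal W)\le2\sqrt{2\ln(2N)}$. On the other hand, let $T\ge16^{H+1}$ be divisible by $4$. For every dilated regularizer and every fixed step size, both of which may depend on the game and on $T$, some sequence of opponent strategies forces FTRL to incur*

$$
\mathrm{Regret}(T)\ \ge\ \tfrac1{12}\,(1.16)^{H/2}\sqrt T\ \ge\ \tfrac1{12}\,(N/2)^{0.053}\sqrt T .
$$

On this game $\Gamma^\star(\mathcal W)$ is polylogarithmic in $N$ by Theorem 5.3, and CFR has regret $\mathcal O(\sqrt T\log^{5/2}N)$ by Theorem 5.4. The lower bound includes OMD with any weighted dilated entropy, which coincides with FTRL when started at the minimizer.

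The proof plays two requirements against each other. The regularizer must be strong enough at the final decisions to stay stable under every fixed password. It must also be weak enough to learn along every rule that adapts its guesses to the hints. The conflict grows by a constant factor with each hint.

For DilEnt itself the gap is larger, and it already appears at depth one.

**Proposition 6.2.** *For every $n$ there is a game with $N=2n+2$ and $\Gamma^\star(\mathcal W)=\mathcal O(1)$ on which OMD with DilEnt has worst-case regret $\Omega(\sqrt{nT})$. This holds for every fixed step size and every $T\ge n^2$ divisible by $4n$.*

Finally, the factor $\ln B$ in Theorem 5.1 cannot be removed.

**Proposition 6.3.** *Suppose an algorithm on the simplex with $n\ge2$ actions satisfies $\mathrm{Regret}(T)\le C'\cdot\mathrm{Rad}(w_1,\dots,w_T)$ for every finite sequence in $[0,1]^n$. Then $C'\ge\frac12\ln(n/2)$.*

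The proofs for this section are in Appendix C.

## 7 Conclusion, Limitations, and Open Questions

We determined the optimal diameter-to-strong-convexity ratio of every extensive-form game up to polylogarithmic factors. One linear-time algorithm attains the corresponding regret on all games and all reward sequences. CFR nearly does so on shallow games with few actions, while fixed dilated regularizers can lose a polynomial factor.

The overhead of AdaDilEnt is $\mathcal O(L^2\log B)$, and we only know that $\Omega(\log B)$ is necessary. When the rewards do range over the whole feasible set, DilEnt keeps a polylogarithmic advantage over our bound. Theorem 6.1 concerns fixed regularizers and step sizes, and we have not optimized its exponent.

Our comparison with regularizers holds for every game, but minimax optimality among all algorithms is proved only for symmetric reward sets. Some such condition is needed, since a player who knows a dominant strategy has zero regret.

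All our guarantees concern regret against arbitrary opponents. It remains open whether a linear-time method can also match, in self-play, the best constant in the $1/T$ rate over all pairs of regularizers.

## A Proofs for the Centered Treeplex Norm

### A.1 Proof of Lemma 3.1

Let $\varphi^*(g):=\sup_{x\in\mathcal Q}\{\langle g,x\rangle-\varphi(x)\}$ and fix $\eta>0$. Any two points of $\mathcal Q$ can be written as $x\pm d$ with $x\in\mathcal Q$. Strong convexity then gives

$$
\frac{\varphi^*(g+\eta u_t)+\varphi^*(g-\eta u_t)}2
\le\sup_{x,d}\Big\{\langle g,x\rangle-\varphi(x)+\eta b_t\|d\|-\frac\mu2\|d\|^2\Big\}
\le\varphi^*(g)+\frac{\eta^2b_t^2}{2\mu}.
$$

Applying this once for each $t$ yields

$$
\eta\,\mathrm{Rad}(u_1,\dots,u_T)-\sup\varphi\ \le\ \mathbb E\,\varphi^*\Big(\eta\sum_t\epsilon_tu_t\Big)\ \le\ -\inf\varphi+\frac{\eta^2}{2\mu}\sum_tb_t^2 .
$$

Optimizing over $\eta$ proves the first claim. For the second, use $\|\cdot\|_{\mathcal W}$ and $b_t=1$. ∎

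### A.2 Proof of Lemma 4.1

Let $h$ be a point in block $K$. We claim that $\mathcal Q_h$ is the convex hull of the sets $e_\sigma+\sum_j\mathcal Q_j$. Here $\sigma$ ranges over the terminals of $K$ below $h$, and $j$ ranges over the light children of the observation points on the path from $h$ to $\sigma$.

We use induction from the bottom up. The claim is trivial at a terminal. At a decision point, all children lie in $K$, and $\mathcal Q_h$ is the convex hull of their polytopes. At a nonterminal observation point, $\mathcal Q_h$ is the polytope of the heavy child plus the convex set $\sum_{j\text{ light}}\mathcal Q_j$. Adding a convex set commutes with taking the convex hull of a union, so the claim holds there too. At the top of each block, the claim is the defining identity of a nested description.

The leaf count never increases along a path, and a light child has at most half the leaf count of its parent. So a path contains at most $\log\|\mathcal Q\|_\perp$ light children. It also contains at most $D$ of them, since they are decision points. ∎

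### A.3 Proof of Lemma 4.2

By (1), $\omega(u)=M(\tilde u)+M(-\tilde u)\le2M(|\tilde u|)$.

For the upper bound, let $\omega_K$ be the width of $u$ on $P_K$, and fix $\sigma\in A_K$. Both $z_K$ and $v_\sigma+\sum_{K'}z_{K'}$ lie in $P_K$, so $|\tilde u[\sigma]|\le\omega_K$. Also, $P_K$ contains a translate of $\sum_{K'}P_{K'}$, and width is additive under Minkowski sums. Hence $\sum_{K'}\omega_{K'}\le\omega_K$. By induction on the height,

$$
|\tilde u[\sigma]|+\sum_{K'}M_{K'}(|\tilde u|)\le\omega_K+(h_K-1)\sum_{K'}\omega_{K'}\le h_K\,\omega_K .
$$

Maximizing over $\sigma$ gives $M_K(|\tilde u|)\le h_K\omega_K$. ∎

### A.4 Proof of Theorem 4.3

Let $g:=\sum_t\epsilon_tu_t$ and $s:=(\sum_t\tilde u_t^2)^{1/2}$. Khintchine's inequality [Szarek, 1976] states that $\mathbb E|\sum_t\epsilon_ta_t|\ge(\frac12\sum_ta_t^2)^{1/2}$ for all real $a_t$. Centering is linear, so $s\le\sqrt2\,\mathbb E|\tilde g|$ entrywise. Monotonicity of $M$, Jensen's inequality and Lemma 4.2 give

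$$
S\le\sqrt2\,\mathbb E\,M(|\tilde g|)\le\sqrt2\,L\,\mathbb E\,\omega(g)=2\sqrt2\,L\,\mathrm{Rad}(u_1,\dots,u_T).
$$

For the upper bound, let $\xi:=\max_\sigma|\tilde g[\sigma]|/s[\sigma]$, with $0/0:=0$. This is a maximum of $2N$ centered $1$-subgaussian variables, so $\mathbb E\xi\le\sqrt{2\ln(2N)}$. By (1) and $\mathbb E\langle g,z\rangle=0$,

$$
\mathrm{Rad}(u_1,\dots,u_T)=\mathbb E\,M(\tilde g)\le\mathbb E\,M(\xi s)=S\,\mathbb E\xi .
$$

For a treeplex we also have $\mathrm{Rad}(u_1,\dots,u_T)=\mathbb E\,M(g)$, so the same argument applies without centering. ∎

## B Proofs of Regret Upper Bounds

### B.1 Proof of Theorem 5.1

We use the following standard properties of the soft maximum. It is convex and monotone in $q$, and the Gibbs distribution is a subgradient. Adding a constant to all scores adds that constant to its value. It is nonincreasing in $\alpha$, by the power mean inequality. Finally, $\operatorname{smax}_\alpha(q)\ge\max q-\alpha\ln|A|$.

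On the cone $\{(a,u):|u|\le a/2\}$, define

$$
\ell(a,u):=a\ln(1+u/a),\qquad\ell(0,0):=0 .
$$

This is the perspective of a concave function. It is therefore concave and positively homogeneous, and hence superadditive. It is nondecreasing in $a$, because $\ln(1+y)\ge y/(1+y)$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, we also have

$$
u-u^2/a\le\ell(a,u)\le u\qquad(a>0). \tag{3}
$$

Fix a round $t$, and let $\pi_K$ and $x_K$ be as in Algorithm 1. By the definitions, every vector $u$ satisfies

$$
\langle u,x_K-z_K\rangle=\sum_{\sigma\in A_K}\pi_K[\sigma]\Big(\tilde u[\sigma]+\sum_{K'}\langle u,x_{K'}-z_{K'}\rangle\Big). \tag{4}
$$

**Step 1: the prediction.** Let $E_K:=V_{t-1,K}(G_{t-1}+\tilde m_t)-V_{t-1,K}(G_{t-1})$. The subgradient inequality at the scores that define $\pi_K$ gives

$$
E_K\le\sum_\sigma\pi_K[\sigma]\Big(\tilde m_t[\sigma]+\sum_{K'}E_{K'}\Big).
$$

By (4) and induction on the height,

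$$
E_K\le\langle m_t,x_K-z_K\rangle. \tag{5}
$$

**Step 2: the prediction error.** Define

$$
r:=\tilde w_t-\tilde m_t,\qquad
\bar u_K:=\langle w_t-m_t,\,x_K-z_K\rangle,\qquad
u_\sigma:=r[\sigma]+\sum_{K'}\bar u_{K'},
$$

$$
\Delta_K:=V_{t,K}(G_t)-V_{t-1,K}(G_{t-1}+\tilde m_t).
$$

By (4), $\bar u_K=\sum_\sigma\pi_K[\sigma]u_\sigma$. Since $|r|\le s_t$, induction on the height gives

$$
|u_\sigma|\le s_t[\sigma]+\sum_{K'}S_{t,K'}\le S_{t,K},\qquad|\bar u_K|\le S_{t,K}. \tag{6}
$$

We now prove, again by induction on the height, that

$$
\Delta_K\le\ell(2S_{t,K},\bar u_K). \tag{7}
$$

Put $\alpha:=2S_{t-1,K}$ and $\beta:=2S_{t,K}\ge\alpha$. Let $q$ be the scores that define $\pi_K$. The scores in $V_{t,K}(G_t)$ are $q[\sigma]+g[\sigma]-\frac32(\beta-\alpha)$, where

$$
g[\sigma]:=r[\sigma]-\big(s_t[\sigma]-s_{t-1}[\sigma]\big)+\sum_{K'}\Delta_{K'} .
$$

If $s_t[\sigma]>0$, then $s_t[\sigma]-s_{t-1}[\sigma]\ge r[\sigma]^2/(2s_t[\sigma])$. By (3), the first two terms of $g[\sigma]$ then sum to at most $\ell(2s_t[\sigma],r[\sigma])$. This is also true when $s_t[\sigma]=0$. The induction hypothesis, superadditivity, monotonicity in $a$, and (6) give

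$$
g[\sigma]\ \le\ \ell\Big(2s_t[\sigma]+2\sum_{K'}S_{t,K'},\ u_\sigma\Big)\ \le\ \ell(\beta,u_\sigma).
$$

If $\beta=0$, then $\alpha=0$ and $g\le0$, so $\Delta_K\le0$ and (7) holds.

Otherwise, put $y_\sigma:=1+u_\sigma/\beta$ and $\bar y:=\sum_\sigma\pi_K[\sigma]y_\sigma=1+\bar u_K/\beta$. These numbers lie in $[\frac12,\frac32]$, and $g[\sigma]\le\beta\ln y_\sigma$. For $\alpha>0$,

$$
\begin{aligned}
\Delta_K+\tfrac32(\beta-\alpha)
&=\operatorname{smax}_\beta(q+g)-\operatorname{smax}_\alpha(q)\\
&\le\operatorname{smax}_\alpha(q+g)-\operatorname{smax}_\alpha(q)
=\alpha\ln\sum_\sigma\pi_K[\sigma]\,e^{g[\sigma]/\alpha}\\
&\le\alpha\ln\sum_\sigma\pi_K[\sigma]\,y_\sigma^{\beta/\alpha}\\
&\le\alpha\ln\bar y+(\beta-\alpha)\ln\tfrac32 .
\end{aligned}
$$

The last step uses $y_\sigma^{\beta/\alpha}\le y_\sigma(3/2)^{\beta/\alpha-1}$. The final bound also holds for $\alpha=0$, because then the left side is at most $\max_\sigma g[\sigma]\le\beta\ln\frac32$.

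Since $\bar y\ge\frac12$, we have $\alpha\ln\bar y\le\beta\ln\bar y+(\beta-\alpha)\ln2$. Therefore

$$
\Delta_K\le\beta\ln\bar y+(\beta-\alpha)\big(\ln3-\tfrac32\big)\le\ell(\beta,\bar u_K),
$$

which proves (7).

**Step 3: telescoping.** At the root, (5), (7) and (3) give $V_t(G_t)-V_{t-1}(G_{t-1})\le\langle w_t,x_t-z\rangle$. Since $V_0(G_0)=0$,

$$
V_T(G_T)\le\sum_{t=1}^T\langle w_t,x_t-z\rangle. \tag{8}
$$

**Step 4: the comparator.** Let $R:=\sum_t\tilde w_t$ and $\kappa:=3+2\ln B$. We claim that

$$
V_{T,K}(G_T)\ge M_K(R)-(1+\kappa h_K)S_{T,K}. \tag{9}
$$

Let $\sigma$ attain the maximum in $M_K(R)$. The lower bound on the soft maximum and the induction hypothesis give

$$
\begin{aligned}
V_{T,K}(G_T)&\ge R[\sigma]-s_T[\sigma]+\sum_{K'}V_{T,K'}(G_T)-\kappa S_{T,K}\\
&\ge M_K(R)-\big(1+\kappa(h_K-1)\big)\Big(s_T[\sigma]+\sum_{K'}S_{T,K'}\Big)-\kappa S_{T,K}.
\end{aligned}
$$

The sum in the large parentheses is at most $S_{T,K}$, so (9) follows.

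Combining (1), (8) and (9), we obtain $\mathrm{Regret}(T)\le(1+\kappa L)S_T\le2L(2+\ln B)S_T$. The second inequality of the theorem follows from Theorem 4.3 and $4\sqrt2\le6$. Lemma 4.1 gives $C=\mathcal O(\log^3N)$.

**Running time.** Centering, evaluating $M_K$ and evaluating (2) all use the same operation. Given one number for each child block, we need its sum over $\mathrm{ch}(\sigma)$ for every terminal $\sigma$ of $K$. One downward pass through $K$ computes all of these sums.

The played strategy satisfies $x_t[\sigma]=\gamma_K\pi_K[\sigma]$ for $\sigma\in A_K$. Here $\gamma=1$ at the root, and $\gamma_{K'}$ is the sum of $x_t[\sigma]$ over the terminals $\sigma$ with $K'\in\mathrm{ch}(\sigma)$. These are the terminals of the parent block below the point where $K'$ was cut off, so one upward pass computes all such sums. The blocks partition the tree, so the total work is linear. ∎

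### B.2 Proof of Corollary 5.2

The first claim follows from Theorem 5.1, Lemma 3.1 with $b_t=\|w_t-m_t\|_*$, and the inequality of arithmetic and geometric means.

For the second claim, fix $w_1,\dots,w_T\in\mathcal W$. Let the adversary play $w_t$ if $\epsilon_t=1$ and its partner otherwise. Adding a constant on $\mathcal Q$ does not affect regret, so the regret can be evaluated with the rewards $\epsilon_tw_t$. Any algorithm has expected total reward zero under these rewards, so its expected regret is $\mathrm{Rad}(w_1,\dots,w_T)$. The minimax regret is therefore at least the largest Rademacher complexity of a sequence of length $T$ in $\mathcal W$. Now apply Theorem 5.1. ∎

### B.3 Proof of Theorem 5.3

A distribution $\lambda$ with rational weights is the empirical distribution of a finite sequence. Theorem 4.3 and continuity then give the first inequality. The second is Lemma 3.1. The regret bound follows from the second inequality and Theorem 5.1.

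For the third inequality we use the martingale construction of Pisier [1975] and Srebro et al. [2011]. Consider finite processes $X_0=x$ and $X_t=X_{t-1}+\epsilon_td_t$ that stay in $\mathcal Q$, where $d_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Let $F(x)$ be the supremum of $\mathbb E\sum_t\|d_t\|_{\mathcal W}^2$ over these processes. Put $\Lambda:=2L(2+\ln B)\nu(\mathcal W)$. We claim that $0\le F\le\Lambda^2$.

Fix a process of length $T$. Let $a_t:=\|d_t\|_{\mathcal W}$, and choose $u_t\in\mathcal W\cup(-\mathcal W)$ with $\langle u_t,d_t\rangle=a_t$, as a function of $d_t$. Run AdaDilEnt on the rewards $\epsilon_ta_tu_t$. Its expected total reward is zero. The definition of $\nu$, applied with weights proportional to $a_t^2$, gives $S_T\le\nu(\mathcal W)(\sum_ta_t^2)^{1/2}$ on every sample path. Orthogonality of martingale differences and Theorem 5.1 now give

$$
\mathbb E\sum_ta_t^2=\mathbb E\Big\langle\sum_t\epsilon_ta_tu_t,\ X_T\Big\rangle
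\le\mathbb E\,\mathrm{Regret}(T)\le\Lambda\Big(\mathbb E\sum_ta_t^2\Big)^{1/2}.
$$

This proves the claim.

A process can start with the step $\pm d$ and then continue from either endpoint. Hence $F(x)\ge\|d\|_{\mathcal W}^2+\frac12\big(F(x+d)+F(x-d)\big)$ whenever $x\pm d\in\mathcal Q$. So $\varphi:=-F/2$ is $1$-strongly convex for $\|\cdot\|_{\mathcal W}$, and its diameter is at most $\Lambda^2/2$. ∎

### B.4 Proof of Theorem 5.4

Let $\omega_j$ denote width on $\mathcal Q_j$, and write $\rho=\rho(\mathcal W)$. In CFR, the counterfactual value of a point $h$ in round $t$ is $v_t(h)=\langle w_t,x_t^h\rangle$, where $x_t^h\in\mathcal Q_h$ is the current continuation strategy. Let $R_j$ be the positive part of $\max_a\sum_t(v_t(ja)-v_t(j))$. We use two standard facts.

- The regret is at most $\max_{x\text{ pure}}\sum_jx[j]R_j$ [Zinkevich et al., 2007; Farina et al., 2019].
- Regret matching and regret matching$^+$ satisfy $R_j^2\le\sum_t\sum_a(v_t(ja)-v_t(j))^2$ [Hart and Mas-Colell, 2000; Tammelin et al., 2015].

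Both $x_t^{ja}$ and $x_t^j$ lie in $\mathcal Q_j$, so each difference is at most $\omega_j(w_t)$ in absolute value. Let $\tau$ be a uniformly random round, and put $Y_j:=\omega_j(w_\tau)$. Then

$$
R_j\le\sqrt{|\mathcal A|\,T\,\mathbb EY_j^2}.
$$

Fix a pure strategy and a depth. Let $J$ be the set of decision points at this depth that the strategy reaches, so $|J|\le N$. Since there are at most $D$ depths, it suffices to prove

$$
\sum_{j\in J}\sqrt{\mathbb EY_j^2}\le4(4+\log N)\rho. \tag{10}
$$

The polytope $\mathcal Q$ contains a translate of $\sum_{j\in J}\mathcal Q_j$, so $\omega\ge\sum_{j\in J}\omega_j$. For $u_1,\dots,u_k\in\mathcal W$, Jensen's inequality gives $\mathbb E\,\omega_j(\sum_l\epsilon_lu_l)\ge\max_l\omega_j(u_l)$. Thus $\sum_{j\in J}\max_l\omega_j(u_l)\le2\rho\sqrt k$. The left side is unchanged if we keep only one maximizer for each $j$. Therefore

$$
\sum_{j\in J}\max_{l\le k}\omega_j(u_l)\le2\rho\sqrt{\min\{k,N\}}. \tag{11}
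$$

For $m\ge1$, let $q_{j,m}$ be the largest value with $\mathbb P(Y_j\ge q_{j,m})\ge2^{-m}$. Integrating the decreasing rearrangement of $Y_j$ over dyadic intervals gives $\mathbb EY_j^2\le\sum_{m\ge1}2^{-m}q_{j,m}^2$. Hence $\sqrt{\mathbb EY_j^2}\le\sum_{m\ge1}2^{-m/2}q_{j,m}$.

Draw $2^m$ independent uniform rounds. For each $j$, with probability at least $1-1/e$, one of them has $\omega_j(w_\tau)\ge q_{j,m}$. Taking expectations in (11) gives $\sum_{j\in J}q_{j,m}\le4\rho\sqrt{\min\{2^m,N\}}$. Finally,

$$
\sum_{m\ge1}2^{-m/2}\sqrt{\min\{2^m,N\}}\le\log N+\frac1{1-2^{-1/2}}\le\log N+4,
$$

which proves (10). ∎

### B.5 Proof of Corollary 5.5

For vertices $a,b$ and $0\le k\le\lceil\log n\rceil$, create a block $(a,b,k)$ if there is a path from $a$ to $b$ with at most $2^k$ edges. Empty paths are allowed.

A block $(a,b,0)$ has one action and no children. Its vector is zero if $a=b$, and is the coordinate vector of the edge otherwise. For $k\ge1$, the block has one action for each vertex $c$ such that $(a,c,k-1)$ and $(c,b,k-1)$ exist. This action has vector zero and those two blocks as children.

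In an acyclic graph, concatenating paths gives a path. By induction, the block $(a,b,k)$ describes the convex hull of the paths from $a$ to $b$ with at most $2^k$ edges. So $L\le1+\lceil\log n\rceil$ and $B\le n$. There are $\mathcal O(n^3\log n)$ actions, each with at most two children, and a round makes a constant number of passes over them. The proofs of Lemma 3.1 and Corollary 5.2 do not use the tree structure. ∎

## C Proofs of Regret Lower Bounds

### C.1 Proof of Theorem 6.1

The final decision points are the pairs $j=(i,a)\in\{0,1\}^H\times\{0,1\}^H$. Define

$$
p_j:=0.7^{\,|\{h:\,i_h=a_h\}|}\;0.3^{\,|\{h:\,i_h\ne a_h\}|},\qquad\delta:=2^{-H}.
$$

In password mode, the choice $(k,c)$ gives reward $p_j$ to action $c$ at every $j=(i,k)$, and zero elsewhere. In open mode, the opponent can produce exactly the vectors $w\ge0$ with $w[j0]+w[j1]\le\delta$ for all $j$.

**The bound on $\rho$.** Split each $w_t\in\mathcal W$ as $w_t'+w_t''$, the contributions of password mode and open mode. Let $s'$ and $s''$ be the entrywise roots of the sums of squares of the two sequences. A pure strategy reaches $2^H$ terminals, so $\|s''\|_{\mathcal H,\infty}\le2^H\delta\sqrt T=\sqrt T$.

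For a string $a$ of length at most $H$, let $\lambda(a)$ be the sum over rounds of the probability that the opponent uses a password with prefix $a$. Probabilities are at most one, so $s'[jc]\le p_j\sqrt{\lambda(a)}$ at $j=(i,a)$. We use the inequality

$$
\max\{0.7\sqrt{\lambda_0},\,0.3\sqrt{\lambda_1}\}+\max\{0.3\sqrt{\lambda_0},\,0.7\sqrt{\lambda_1}\}\le\sqrt{\lambda_0+\lambda_1}. \tag{12}
$$

If both maxima use the same index, their sum is $\sqrt{\lambda_0}$ or $\sqrt{\lambda_1}$. Otherwise it is at most $0.7\sqrt2\sqrt{\lambda_0+\lambda_1}$, and $0.7\sqrt2<1$.

Extend the definition of $p$ to pairs $(i,a)$ of prefixes of equal length. Backward induction with (12) shows that the treeplex norm of $s'$ on the subtree after $(i,a)$ is at most $p_{(i,a)}\sqrt{\lambda(a)}$. At the root this gives $\|s'\|_{\mathcal H,\infty}\le\sqrt T$. The triangle inequality and the last sentence of Theorem 4.3 now give $\rho(\mathcal W)\le2\sqrt{2\ln(2N)}$.

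**Reduction to the final decisions.** Fix a dilated regularizer, and absorb the step size into it. At a final decision point $j$ that it reaches, FTRL takes action $1$ with probability

$$
\pi_j(\theta):=\operatorname*{argmax}_{y\in[0,1]}\{\theta y-\varphi_j(1-y,y)\},
$$

where $\theta$ is the cumulative reward of action $1$ minus that of action $0$. The function $\pi_j$ is nondecreasing. We use nothing else about the algorithm.

A *guessing rule* is a pure strategy for the first $H$ steps. Let $J(g)$ be the set of $2^H$ final points that the rule $g$ reaches. Suppose all rewards are nonnegative and supported below $J(g)$. FTRL reaches each of these points with own probability at most one. So its regret is at least the sum over $j\in J(g)$ of the regret of $\pi_j$ in the two-action problem at $j$.

Let $A:=1.16^H$, and let $R$ be the worst-case regret. Suppose for a contradiction that $R\le\sqrt{AT}/12$. Since $\sqrt T\ge4^{H+1}$, we have $\delta T\ge4\sqrt{AT}$. Hence

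$$
4R+1\le\delta T/2,\qquad2^H\le\sqrt{AT}/4. \tag{13}
$$

Define $d_j:=\inf\{\theta\ge0:\pi_j(\theta)-\pi_j(-\theta)\ge\frac12\}$, with $\inf\emptyset=\infty$.

**First test: a constant winner.** Suppose one action at $j$ receives $\delta$ in every round. The local regrets for the two choices of this action sum to

$$
\delta\sum_{t=0}^{T-1}\big(1-\pi_j(t\delta)+\pi_j(-t\delta)\big)\ge\tfrac12\min\{d_j,\delta T\}.
$$

In open mode, make the choice with larger regret at every $j\in J(g)$. This gives $\sum_{j\in J(g)}\min\{d_j,\delta T\}\le4R$. By (13), no minimum equals $\delta T$. Put $b_j:=d_j+p_j$. For every final point $j$ and every guessing rule $g$, we obtain

$$
b_j\le4R+1,\qquad\sum_{j\in J(g)}b_j\le4R+2^H. \tag{14}
$$

**Second test: alternating winners.** Let $q_j:=\lfloor d_j/p_j\rfloor+1$, so that $d_j<q_jp_j\le b_j$. The function $\pi_j$ rises by at least $\frac12$ on $[-q_jp_j,q_jp_j]$. Split this interval into $2q_j$ equal parts. One of them starts at a point $\theta_j$ with $|\theta_j|\le b_j$ and

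$$
\pi_j(\theta_j+p_j)-\pi_j(\theta_j)\ge\frac1{4q_j}\ge\frac{p_j}{4b_j}.
$$

Fix a password $k$. For the first $T/2$ rounds, use open mode to move the reward difference at each $j=(i,k)$ to $\theta_j$, by rewarding a single action at a constant rate. This is possible by (13) and (14). The local regret against the rewarded action is nonnegative during these rounds.

For the remaining rounds, use password $k$ and alternate $c=1,0,1,0,\dots$. In each pair of rounds, either fixed action at $j$ earns $p_j$. The rule $\pi_j$ earns $p_j\big(\pi_j(\theta_j)+1-\pi_j(\theta_j+p_j)\big)$. There are $T/4$ pairs, so

$$
\frac T{16}\sum_{i}\frac{p_{(i,k)}^2}{b_{(i,k)}}\le R .
$$

Summing over the $2^H$ passwords gives

$$
\sum_j\frac{p_j^2}{b_j}\le2^H\cdot\frac{16R}T. \tag{15}
$$

**Combining the tests.** Consider the randomized guessing rule that follows each hint independently with probability $0.49/0.58$. It reaches $j$ with own probability $p_j^2/0.58^H$. It is a mixture of pure guessing rules, so (14) gives

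$$
\sum_jp_j^2\,b_j\le0.58^H(4R+2^H). \tag{16}
$$

We have $\sum_jp_j^2=(2\cdot0.58)^H=A$. The Cauchy–Schwarz inequality, (15), (16) and (13) yield

$$
A^2\le A\,(4R+2^H)\,\frac{16R}T\le A^2\Big(\frac13+\frac14\Big)\cdot\frac43=\frac79A^2 .
$$

This is a contradiction, so $R>\sqrt{AT}/12$. Finally, $N/2=4^H$ and $\ln(1.16)/(2\ln4)>0.053$. ∎

### C.2 Proof of Proposition 6.2

The opponent announces a situation $j\in\{0,\dots,n\}$ and secretly picks one of two actions as the winner. If the player picks the winner, the payoff is $c_j$, where $c_0=1$ and $c_j=n^{-1/2}$ for $j\ge1$. Otherwise the payoff is zero.

A sequence of pure opponent moves that visits situation $j$ exactly $T_j$ times has Rademacher complexity at most $\frac12\sum_jc_j\sqrt{T_j}\le\sqrt T$. Rademacher complexity is convex in each reward vector, so $\rho(\mathcal W)\le1$. Here $L=B=2$, so Theorem 5.3 gives $\Gamma^\star(\mathcal W)=\mathcal O(1)$.

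OMD with DilEnt runs multiplicative weights separately in each situation, with a common step size $\eta$. Let the opponent spend $T/2$ rounds in situation $0$ with alternating winners. This causes regret $\frac T8\tanh(\eta/2)$.

Let the opponent then spend $T/(2n)$ rounds in each other situation with a constant winner. This causes total regret

$$
\sqrt n\sum_{l=0}^{T/(2n)-1}\frac1{1+e^{\eta l/\sqrt n}}\ \ge\ \frac1{1+e}\min\Big\{\frac T{2\sqrt n},\ \frac n\eta\Big\}.
$$

If $\eta\ge\sqrt{n/T}$, the first contribution is $\Omega(\sqrt{nT})$. Otherwise the second is, because $T\ge n^2$. ∎

### C.3 Proof of Proposition 6.3

We use rewards in $[-1,0]$. Adding one to every entry changes neither the regret nor the Rademacher complexity.

Let $m:=n^3$. At first all actions are *alive*. In each round, every dead action receives $-1/m$. With probability $1/m$, one uniformly random alive action receives $-1$ and dies. All other alive actions receive zero. The sequence stops when one action is left alive, so its length $T$ has mean $(n-1)m$.

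The survivor has total reward zero. While $k\ge2$ actions are alive, every action has conditional expected reward at most $-1/(mk)$, and this stage lasts $m$ rounds in expectation. Hence

$$
\mathbb E\,\mathrm{Regret}(T)\ge\sum_{k=2}^n\frac1k\ge\ln(n/2).
$$

Each action receives $-1$ at most once, and its other rewards have magnitude at most $1/m$. So every realized sequence has Rademacher complexity at most $1+n\sqrt T/m$. By Jensen's inequality, the expectation of this bound is at most $1+n\sqrt{n/m}=2$. Therefore $2C'\ge\ln(n/2)$. ∎
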